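# An elementary proof of the sample bound for embedded ridge approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Outputs of engineering simulations are often weighted sums of a scalar field over the nodes of a mesh. When the field at each node is a ridge function of the inputs, the gradient covariance matrix of such an output can be assembled from the nodal ridges. The main theorem of Wong, Seshadri, Parks and Girolami bounds the expected error of this construction, and its proof applies the matrix Bernstein inequality to every pair of nodes. We show that, if the sum over the nodes is taken first, the theorem follows from the triangle inequality and the formula for the variance of a scalar sample mean. The resulting bound is stronger: it holds in the Frobenius norm, for every sample size, and involves neither the ridge dimension nor the cross-moments of the nodal gradients. We also determine the best constants in the spectral norm. Analytical examples mark the limits of these results.

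## 1. Introduction

A simulation of a partial differential equation returns a field, but design decisions usually rest on a few quantities of interest (qois) derived from it. Lift, for instance, is computed as a weighted sum of surface pressures. Such a qoi may respond to many combinations of the inputs even when the pressure at any one node responds to very few.

This structure is captured by *ridge functions* [1], which have the form $g(\mathbf W^T\mathbf x)$ for a matrix $\mathbf W\in\mathbb R^{d\times r}$ with orthonormal columns. The columns are the *ridge directions* and $g$ is the *ridge profile*. Following Samarov [2] and Constantine [3], suitable directions for a qoi $h$ can be read from the leading eigenvectors of its *gradient covariance matrix*

$$
\mathbf C(h)=\mathbb E\left[\nabla h(\mathbf x)\nabla h(\mathbf x)^T\right].
$$

Wong et al. [4] estimate this matrix by fitting a ridge function at each node, a construction they call an *embedded ridge approximation*. Their main result [4, thm. 2.1] bounds the error of the estimate.

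Sampling errors for $\mathbf C(h)$ are commonly analysed by matrix concentration. Constantine and Gleich [5] use the matrix Bernstein inequality of Tropp [6], whose proof rests on Lieb's concavity theorem; see [7, secs. 2 and 3.1] for a recent account. Holodnak et al. [8] and Lam et al. [9, prop. 4.2] replace the ambient dimension in such bounds by an intrinsic dimension. These results concern the error *relative* to $\|\mathbf C(h)\|_2$. The proof in [4, app. A], the only earlier proof of that theorem known to us, follows the same route. It expands the error into $N^2$ blocks for $N$ nodes, splits each block into three terms, and invokes the matrix Bernstein inequality for each block.

For the *absolute* error there is a more elementary tool: the mean squared Frobenius error of a sample mean can be computed entry by entry. Drineas et al. [10] use this computation for sampled matrix products, and it underlies the covariance bounds of Shawe-Taylor and Cristianini [11] and Zwald and Blanchard [12]. For active subspaces, related fourth-moment bounds appear in Kundu and Wycoff [13, sec. 4] and Chen and van Leeuwen [14, cor. 4.2].

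In this paper, we observe that the theorem of [4] is an absolute error bound, and that this computation suffices to prove it in full. Summing over the nodes before forming outer products removes the blocks. The error in the ridge directions is then handled sample by sample, as Constantine and Gleich [5, lem. 3.8] do for approximate gradients. Both ingredients are standard, and our contribution is the reduction of the theorem to them. The proof is self-contained.

Section 2 states the theorem in a strengthened form, which is proved in Appendix A. Section 3 gives two refinements and Section 4 gives examples; neither is needed for that proof.

*Notation.* Hats mark estimated quantities. We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm, so that $\|\mathbf A\|_2\le\|\mathbf A\|_F$ and $\|\mathbf u\mathbf v^T\|_F=\|\mathbf u\|_2\|\mathbf v\|_2$. Logarithms are natural.

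## 2. Sample bound for embedded ridge approximation

### 2.1. The gradient covariance matrix and its estimate

Let the input $\mathbf x\in\mathbb R^d$ have probability density $\rho$, and consider the qoi

$$
h(\mathbf x)=\sum_{i=1}^N\omega_i\,g_i(\mathbf W_i^T\mathbf x),
$$

with Lipschitz profiles $g_i$ and real weights $\omega_i$. As in [4], we assume that

1. the samples $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$ are drawn independently from $\rho$;
2. the matrices $\mathbf W_i\in\mathbb R^{d\times r}$ and their estimates $\widehat{\mathbf W}_i$ have orthonormal columns.

The estimates $\widehat{\mathbf W}_i$ may depend on the samples in any way. Write $\nabla g_i$ for the gradient of $g_i$ at $\mathbf W_i^T\mathbf x$, and $\nabla g_i^{(m)}$ for its gradient at $\mathbf W_i^T\mathbf x^{(m)}$. The gradient of $h$ at the $m$-th sample and its estimate are

$$
\mathbf a_m=\sum_{i=1}^N\omega_i\mathbf W_i\nabla g_i^{(m)},\qquad
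\widehat{\mathbf a}_m=\sum_{i=1}^N\omega_i\widehat{\mathbf W}_i\nabla g_i^{(m)}. \tag{1}
$$

The matrices to be compared are

$$
\mathbf C(h)=\mathbb E\left[\mathbf a_1\mathbf a_1^T\right],\qquad
\widehat{\mathbf C}(h)=\frac1M\sum_{m=1}^M\widehat{\mathbf a}_m\widehat{\mathbf a}_m^T. \tag{2}
$$

Multiplying out (2) gives exactly the two double sums compared in [4, app. A]. As there, the nodal error is modelled through the ridge directions alone. Errors in the profiles are added in Section 3.2.

### 2.2. A bound on the expected error

**Theorem 2.1.** *Suppose that $\|\nabla g_i\|_2\le L$ and $\|\widehat{\mathbf W}_i-\mathbf W_i\|_2\le\eta_M$ for every $i$, and put $C=\sum_{ij}|\omega_i\omega_j|$. Then, for every $M\ge1$,*

$$
\mathbb E\big\|\widehat{\mathbf C}(h)-\mathbf C(h)\big\|_F\le L^2C\left(2\eta_M+\frac1{\sqrt M}\right). \tag{3}
$$

*In particular, if $\epsilon>0$ and*

$$
M\ge\frac{2L^2\log(2r)}{\epsilon^2\,\big\|\mathbb E[\nabla g_i\nabla g_j^T]\big\|_2} \tag{4}
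$$

*for all pairs $i,j$, or even for a single pair, then*

$$
\mathbb E\big\|\widehat{\mathbf C}(h)-\mathbf C(h)\big\|_2\le L^2C\left(2\eta_M+\epsilon+\epsilon^2\right). \tag{5}
$$

*Proof.* Given in Appendix A. ∎

The implication from (4) to (5) is Theorem 2.1 of [4], with the same constants. The bound (3) shows that the term $\epsilon^2$ can be deleted and that (4) can be relaxed to $M\ge\epsilon^{-2}$. This matters for localised fields. Distant nodes may have a vanishing cross-moment $\mathbb E[\nabla g_i\nabla g_j^T]$, and then no sample size satisfies (4) for all pairs.

Neither $d$ nor $r$ appears in (3), and its proof allows $r$ to vary between nodes. For given $L$ and $C$, the benefit of low-dimensional nodal ridges therefore enters this bound only through $\eta_M$.

## 3. Refinements of the sample bound

### 3.1. Best constants in the spectral norm

The matrices $\widehat{\mathbf W}_i$ and $\mathbf W_i$ both preserve lengths, so an error in the ridge directions turns a nodal gradient without stretching it. This halves the coefficient of $\eta_M$.

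**Theorem 3.1.** *Under the hypotheses of (3),*

$$
\mathbb E\big\|\widehat{\mathbf C}(h)-\mathbf C(h)\big\|_2\le L^2C\left(\eta_M+\frac1{\sqrt M}\right). \tag{6}
$$

*Proof.* Given in Appendix B. ∎

### 3.2. Fitted ridge profiles

In practice, Algorithm 1 of [4] also replaces each $g_i$ by a fitted profile $\widehat g_i$. Let $\widetilde{\mathbf a}_m$ and $\widetilde{\mathbf C}(h)$ be obtained from $\widehat{\mathbf a}_m$ and $\widehat{\mathbf C}(h)$ by substituting $\nabla\widehat g_i(\widehat{\mathbf W}_i^T\mathbf x^{(m)})$ for $\nabla g_i^{(m)}$. A bound for this matrix needs some hypothesis on the fit, since even an exact interpolant can have arbitrarily large derivatives at the samples. Suppose that

$$
\big\|\nabla\widehat g_i(\widehat{\mathbf W}_i^T\mathbf x^{(m)})-\nabla g_i^{(m)}\big\|_2\le\delta L\qquad\text{for all } i,m.
$$

Since $\sum_i|\omega_i|=\sqrt C$, we have $\|\widehat{\mathbf a}_m\|_2\le L\sqrt C$, and $\mathbf e_m=\widetilde{\mathbf a}_m-\widehat{\mathbf a}_m$ satisfies $\|\mathbf e_m\|_2\le\delta L\sqrt C$. Hence

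$$
\big\|\widetilde{\mathbf C}(h)-\widehat{\mathbf C}(h)\big\|_F
\le\frac1M\sum_{m=1}^M\big\|\mathbf e_m\widehat{\mathbf a}_m^T+\widehat{\mathbf a}_m\mathbf e_m^T+\mathbf e_m\mathbf e_m^T\big\|_F
\le L^2C\,(2\delta+\delta^2).
$$

Thus (3), (5) and (6) hold for $\widetilde{\mathbf C}(h)$ once $2\delta+\delta^2$ is added inside the parentheses.

## 4. Analytical examples

### 4.1. Sharpness of the constants

Neither coefficient in (6) can be replaced by a smaller absolute constant. In both examples below, $N=1$ and $\omega_1=L=C=1$.

First take $d=2$, $r=1$ and $g_1(u)=u$, with $\mathbf W_1=(1,0)^T$ and $\widehat{\mathbf W}_1=(\cos\theta,\sin\theta)^T$ for $0<\theta<\pi/2$. We may set $\eta_M=2\sin(\theta/2)$. The symmetric matrix $\widehat{\mathbf C}(h)-\mathbf C(h)$ has trace $0$ and determinant $-\sin^2\theta$, so its spectral norm is $\sin\theta=\eta_M\cos(\theta/2)$. Letting $M\to\infty$ and then $\theta\to0$ shows that the coefficient of $\eta_M$ must be at least $1$.

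Next take $r=d\ge2$, $\widehat{\mathbf W}_1=\mathbf W_1=\mathbf I$ and $g_1(\mathbf u)=\|\mathbf u\|_2$, with $\mathbf x$ uniform on $[-1,1]^d$. Then $\eta_M=0$, each $\mathbf a_m$ is a unit vector, and $\mathbf C(h)=\mathbf I/d$ by symmetry. For $M=1$ the spectral error is $1-1/d$. Letting $d\to\infty$ shows that the coefficient of $M^{-1/2}$ must be at least $1$.

### 4.2. Relative error of an off-diagonal block

The proof in [4, app. A] begins by asserting that (4) implies

$$
\mathbb E\Big\|\frac1M\sum_{m=1}^M\nabla g_i^{(m)}\nabla g_j^{(m)T}-\mathbb E[\nabla g_i\nabla g_j^T]\Big\|_2
\le(\epsilon+\epsilon^2)\big\|\mathbb E[\nabla g_i\nabla g_j^T]\big\|_2. \tag{7}
$$

Our argument bypasses this intermediate estimate, which can in fact fail when $i\ne j$.

Let $d=N=2$ and $r=1$, let $\mathbf x$ be uniform on $[-1,1]^2$, and let $\mathbf W_1,\mathbf W_2$ be the coordinate vectors. For $M\ge24$, choose $g_1'(u)=1$ and $g_2'(u)=2/M+u/2$, so that $L=1$. The cross-moment equals $2/M$ and both diagonal moments are at least $1/12$, so (4) holds for all pairs with $\epsilon=1$. For $(i,j)=(1,2)$, inequality (7) becomes

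$$
\frac12\,\mathbb E\Big|\frac1M\sum_{m=1}^M x_2^{(m)}\Big|\le\frac4M.
$$

This is false for large $M$, because the central limit theorem bounds the left side below by a positive multiple of $M^{-1/2}$. The rest of the proof in [4] uses only the weaker form of (7) with $(\epsilon+\epsilon^2)L^2$ on the right, and the example does not contradict that form.

## 5. Conclusions

The sample bound for embedded ridge approximations needs no matrix concentration inequality. Once the nodal gradients are summed, the error splits into a perturbation term, controlled by the triangle inequality, and a Monte Carlo term, controlled by its variance. This argument also removes the ridge dimension and the nodal cross-moments from the sample requirement. As in [4], the accuracy $\eta_M$ of the ridge directions is a hypothesis, and bounding it for a particular fitting method is a separate problem.

## Appendix A. Proof of Theorem 2.1

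Put $B=L\sum_i|\omega_i|$, so that $B^2=L^2C$. The triangle inequality applied to (1) gives

$$
\|\mathbf a_m\|_2\le B,\qquad\|\widehat{\mathbf a}_m\|_2\le B,\qquad\|\widehat{\mathbf a}_m-\mathbf a_m\|_2\le B\eta_M.
$$

Let $\mathbf S=\frac1M\sum_m\mathbf a_m\mathbf a_m^T$. For every realisation of the samples,

$$
\big\|\widehat{\mathbf C}(h)-\mathbf S\big\|_F
\le\frac1M\sum_{m=1}^M\big\|(\widehat{\mathbf a}_m-\mathbf a_m)\widehat{\mathbf a}_m^T+\mathbf a_m(\widehat{\mathbf a}_m-\mathbf a_m)^T\big\|_F
\le2B^2\eta_M. \tag{8}
$$

Each entry $S_{kl}$ is the mean of $M$ independent copies of $(\mathbf a_1\mathbf a_1^T)_{kl}$, and $\mathbb E\,\mathbf S=\mathbf C(h)$. Therefore

$$
\big(\mathbb E\|\mathbf S-\mathbf C(h)\|_F\big)^2
\le\mathbb E\|\mathbf S-\mathbf C(h)\|_F^2
=\sum_{k,l}\operatorname{Var}(S_{kl})
\le\frac{\mathbb E\|\mathbf a_1\mathbf a_1^T\|_F^2}{M}
\le\frac{B^4}{M}. \tag{9}
$$

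Adding (8) to the square root of (9) proves (3).

Finally, $\|\mathbb E[\nabla g_i\nabla g_j^T]\|_2\le L^2$, so (4) gives $M\epsilon^2\ge2\log2>1$. Thus $M^{-1/2}<\epsilon$, and (5) follows from (3) because $\|\cdot\|_2\le\|\cdot\|_F$. ∎

## Appendix B. Proof of Theorem 3.1

Keep $B$ and $\mathbf S$ from Appendix A. By (9), it suffices to show that $\|\widehat{\mathbf C}(h)-\mathbf S\|_2\le B^2\eta_M$. This is immediate if $\eta_M=0$, so assume $\eta_M>0$.

For any $\mathbf u\in\mathbb R^r$, the vectors $\frac12(\widehat{\mathbf W}_i+\mathbf W_i)\mathbf u$ and $\eta_M^{-1}(\widehat{\mathbf W}_i-\mathbf W_i)\mathbf u$ have length at most $\|\mathbf u\|_2$. They are orthogonal, since $\|\widehat{\mathbf W}_i\mathbf u\|_2=\|\mathbf W_i\mathbf u\|_2$. Their sum and difference therefore have length at most $\sqrt2\,\|\mathbf u\|_2$.

Fix $m$, take $\mathbf u=\omega_i\nabla g_i^{(m)}$, and sum over $i$. This shows that the vectors

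$$
\mathbf b_\pm=\frac{\widehat{\mathbf a}_m+\mathbf a_m}{2}\pm\frac{\widehat{\mathbf a}_m-\mathbf a_m}{\eta_M}
$$

have length at most $\sqrt2\,B$. For any unit vector $\mathbf z$,

$$
\big|(\mathbf z^T\widehat{\mathbf a}_m)^2-(\mathbf z^T\mathbf a_m)^2\big|
=\frac{\eta_M}{2}\,\big|(\mathbf z^T\mathbf b_+)^2-(\mathbf z^T\mathbf b_-)^2\big|
\le B^2\eta_M,
$$

because both $(\mathbf z^T\mathbf b_\pm)^2$ lie in $[0,2B^2]$. Averaging over $m$ gives $|\mathbf z^T(\widehat{\mathbf C}(h)-\mathbf S)\mathbf z|\le B^2\eta_M$. The matrix $\widehat{\mathbf C}(h)-\mathbf S$ is symmetric, so its spectral norm obeys the same bound. ∎
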